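\documentclass[oneside,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage[top=2cm,bottom=2cm,right=2.5cm,left=2.5cm]{geometry}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\allowdisplaybreaks

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bt}{{\boldsymbol\theta}}
\newcommand{\bxi}{{\boldsymbol\xi}}
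\newcommand{\beps}{{\boldsymbol\varepsilon}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A short proof of the limit theorem for goodness-of-fit testing\\ in linear-directional regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the limit theorem of Garc\'ia-Portugu\'es, Van Keilegom, Crujeiras and Gonz\'alez-Manteiga for their goodness-of-fit statistic in regression on a sphere. The smoothing weights are factored so that one Cauchy--Schwarz inequality bounds the operator norm of the underlying quadratic form. This bound gives asymptotic normality and disposes of all cross terms, and a single law of large numbers gives the bias and variance constants. The original statement is false without a correction, chiefly to its centering. The theorem is therefore proved, in every dimension, with the exact conditional centering. The original centering is then recovered under explicit conditions, and counterexamples show that none of the added conditions can be omitted.
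\end{abstract}

\section{Introduction}
\label{sec:intro}

A predictor lies on a sphere whenever it is an angle or a vector scaled to unit length, as happens with wind bearings or normalized word counts. To check a parametric model for the regression of a scalar on such a predictor, \citet{GVCG}, hereafter GVCG, adapted the Euclidean tests of \citet{HM} and \citet{Alcala}. Their statistic integrates the square of a local constant or local linear smooth of the parametric residuals. Their main result, Theorem 1, gives its limit distribution under the null hypothesis and under local alternatives.

The proof in GVCG, which appears to be the only one available for this statistic, replaces the smoother by an equivalent kernel and applies the central limit theorem of \citet{deJong} to a degenerate $U$-statistic. It requires six technical lemmas, three kinds of fourth moments of kernel integrals, and separate variance computations for the circle and for higher dimensions. For related Euclidean statistics the usual alternative is the theorem of \citet{HallU}, which also calls for fourth-order integrals; see \citet{KZ} and \citet{DD} for recent uses.

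Another line of work treats the design as fixed. \citet{HallISE} showed by martingale methods that the integrated squared error of a kernel regression estimator is in many cases asymptotically normal and independent of the design. The work closest to the present argument is that of \citet{GL}. They condition on the design and state their requirements in terms of the spectral and Frobenius norms of a weight matrix. Their kernel example is a studentized leave-one-out statistic on a cube, normalized by square roots of a density estimate. That strategy is borrowed here. Two other ingredients are classical. Convexity bounds for local averages go back at least to \citet{Stone}. The normal approximation of quadratic forms is due to \citet{Rotar} and \citet{deJong}, among others, and is reproved below by the replacement method of \citet{Lindeberg}; see also \citet{NPR}.

This paper contributes a factorization of the weights (Section \ref{sec:reg}) that makes the conditional strategy short for the statistic of GVCG. Both estimators and all dimensions are handled together, with no equivalent kernel, no fourth-order kernel integrals and no quoted central limit theorem. The result (Section \ref{sec:gof}) cannot be word for word that of GVCG, because their statement fails under its own hypotheses (Section \ref{sec:ex}); Remark \ref{rem:diff} lists the changes. The complete proof of the limit theorem consists of the first half of Appendix \ref{app:main} and the three lemmas of Appendix \ref{app:lemmas}. The remaining material concerns the correction.

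\section{Local regression with a directional predictor}
\label{sec:reg}

Let $\Omega_q$ be the unit sphere of $\R^{q+1}$, $q\geq1$, and let $\omega_q$ be its area. Integrals without a domain are over $\Omega_q$, with respect to surface measure. The Euclidean norm is $|\cdot|$, and the operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The positive constants $C$ and $c$ may change from line to line, but do not depend on $n$, on the sample or on points of $\Omega_q$. Throughout, $n$ is large enough.

The data are $n$ independent copies $(\bX_i,Y_i)$ of a pair satisfying
\[
Y=m(\bX)+\sigma(\bX)\varepsilon,\qquad \E[\varepsilon|\bX]=0,\quad \E[\varepsilon^2|\bX]=1,\quad \E[\varepsilon^4|\bX]\leq\kappa<\infty,
\]
where $\bX$ has density $f$ on $\Omega_q$. For a kernel $L$ and a bandwidth $h=h_n$, put
\[
L_h(\bx,\by)=\frac{1}{h^q\lambda_{h,q}(L)}L\Big(\frac{1-\bx^T\by}{h^2}\Big),\qquad
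\lambda_{h,q}(L)=\omega_{q-1}\int_0^{2/h^2}L(r)r^{\frac q2-1}(2-rh^2)^{\frac q2-1}\,dr,
\]
so that $L_h$ integrates to one in each argument. Write $K_i(\bx)=L_h(\bx,\bX_i)$ and $\sigma_i=\sigma(\bX_i)$, and let $\hat f=n^{-1}\sum_iK_i$ be the density estimator of \citet{HWC} and \citet{Bai}. Three conditions are imposed.
\begin{enumerate}[label=\textbf{A\arabic*}., ref=\textbf{A\arabic*}]
\item $f$ and $\sigma$ are continuous and positive.\label{a1}
\item $L$ is continuous and not identically zero, and $0\leq L(r)\leq Ce^{-cr}$.\label{a2}
\item $h\to0$ and $nh^q\to\infty$.\label{a3}
\end{enumerate}
Expanding $(2-rh^2)^{q/2-1}$ for $r\leq h^{-2}$, the rest of the integral being exponentially small, gives
\begin{equation}
\lambda_{h,q}(L)=\lambda_q(L)+O(h^2),\qquad \lambda_q(L)=2^{\frac q2-1}\omega_{q-1}\int_0^\infty L(r)r^{\frac q2-1}\,dr.\label{lambda}
\end{equation}
Let $k(\bv)=L(|\bv|^2/2)/\lambda_q(L)$. This is a probability density on $\R^q$, and hence on every tangent space $\bx^\perp$. Its $q$-dimensional convolution with itself is denoted by $k*k$. Since $1-\bx^T\by=|\bx-\by|^2/2$,
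\begin{equation}
h^qL_h(\bx,\by)=\frac{\lambda_q(L)}{\lambda_{h,q}(L)}\,k\Big(\frac{\by-\bx}{h}\Big)\leq Ce^{-c|\bx-\by|^2/h^2}.\label{decay}
\end{equation}

Let the columns of $\bB_\bx$ be a measurably chosen orthonormal basis of $\bx^\perp$. Set $\bz_i=1$ for the local constant fit ($p=0$) and $\bz_i=\big(1,h^{-1}(\bX_i-\bx)^T\bB_\bx\big)^T$ for the local linear fit ($p=1$). The estimator of $m(\bx)$ in GVCG is the intercept of the least squares regression of $Y_i$ on $\bz_i$ with weights $K_i(\bx)$. Omitting the argument $\bx$, it equals $\sum_iW_iY_i$, where
\[
W_i=n^{-1}K_i\,\be_1^T\bM^{-1}\bz_i,\qquad \bM=n^{-1}\sum_iK_i\bz_i\bz_i^T,\qquad \be_1=(1,0,\ldots,0)^T.
\]

Call $\bx$ \textit{regular} if $\bM$ is invertible and $D=M_{11}(\bM^{-1})_{11}\leq2$. At regular points define $\bu,\bu^0\in\R^n$ by
\[
u_i=(\hat fK_i/n)^{1/2}\,\be_1^T\bM^{-1}\bz_i,\qquad u_i^0=\big(K_i/(n\hat f)\big)^{1/2},
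\]
and set $\bu=\bu^0=\mathbf 0$ elsewhere. At a regular point, $M_{11}=\hat f$, $|\bu^0|=1$ and $\bu^T\bu^0=\sum_iW_i=1$. Therefore
\begin{equation}
(n\hat f)^{1/2}\,W_i=K_i^{1/2}u_i,\qquad |\bu|^2=D\leq2,\qquad |\bu-\bu^0|^2=D-1.\label{factor}
\end{equation}
The proof rests on this factorization, which absorbs every random denominator into a vector of bounded length. For $p=0$, all points with $\hat f>0$ are regular and $\bu=\bu^0$.

\section{Limit distribution of the goodness-of-fit statistic}
\label{sec:gof}

Given a family $\{m_\bt:\bt\in\Theta\subset\R^s\}$, an estimator $\hat\bt$ and a weight function $w$, the statistic of GVCG is
\[
T_n=\int\Big(\sum_iW_i(\bx)\big(Y_i-m_{\hat\bt}(\bX_i)\big)\Big)^2\hat f(\bx)w(\bx)\,d\bx,
\]
with the integrand taken to be zero where $\hat f=0$. It is studied under
\[
H_{1P}:\ m=m_{\bt_0}+c_ng,\qquad 0<c_n\to0,
\]
which is the null hypothesis when $g\equiv0$. Two more conditions are needed.
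\begin{enumerate}[label=\textbf{A\arabic*}., ref=\textbf{A\arabic*}]
\setcounter{enumi}{3}
\item For $\bt$ near $\bt_0$, the gradient $\partial m_\bt(\bx)/\partial\bt$ exists and is continuous in $(\bt,\bx)$. Under $H_{1P}$, $\hat\bt-\bt_0=\Op(n^{-1/2})$.\label{a4}
\item $g$ is continuous, $w\geq0$ and $0<\int w^2<\infty$.\label{a5}
\end{enumerate}
Put $\delta_n=c_n^2nh^{q/2}$ and
\[
G=\int g^2fw,\qquad R=\int_{\R^q}k^2=\frac{\lambda_q(L^2)}{\lambda_q(L)^2},\qquad \nu^2=\int\sigma^4w^2\times\int_{\R^q}(k*k)^2.
\]
The mean of $T_n$ given the design, under the simple null hypothesis, and its first-order approximation are
\[
b_n=\int\sum_iW_i^2\sigma_i^2\,\hat fw,\qquad \beta_n=\frac{R}{nh^q}\int\sigma^2w.
\]

\begin{theo}[Limit distributions]
\label{theo:main}
Assume $H_{1P}$ and \ref{a1}--\ref{a5}. If $p=1$, assume also that $nh^q/\log n\to\infty$. Then $b_n=\beta_n(1+\op(1))$ and
\[
nh^{\frac q2}(T_n-b_n)\dto
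\begin{cases}
\infty,&\delta_n\to\infty\text{ and }G>0,\\
\mathcal N(\delta G,2\nu^2),&\delta_n\to\delta\in(0,\infty),\\
\mathcal N(0,2\nu^2),&\delta_n\to0.
\end{cases}
\]
\end{theo}

The constants $\beta_n$ and $\nu^2$ are those of GVCG. To see this for $\nu^2$, write $(k*k)(\bv)=\int_{\R^q}k(\bv')k(\bv-\bv')\,d\bv'$ and use polar coordinates with $|\bv|^2=2r$, $|\bv'|^2=2\rho$ and $\bv^T\bv'=2t\sqrt{r\rho}$. With the convention $\omega_{-1}=1$, this gives their expression
\[
\int_{\R^q}(k*k)^2=\frac{2^{\frac{3q}2-3}\omega_{q-1}\omega_{q-2}^2}{\lambda_q(L)^4}\int_0^\infty r^{\frac q2-1}\Big\{\int_0^\infty\rho^{\frac q2-1}L(\rho)\varphi_q(r,\rho)\,d\rho\Big\}^2dr.
\]
Here $\varphi_q(r,\rho)=\int_{-1}^1(1-t^2)^{(q-3)/2}L(r+\rho-2t\sqrt{r\rho})\,dt$ for $q\geq2$, and $\varphi_1(r,\rho)=\sum_{t=\pm1}L(r+\rho-2t\sqrt{r\rho})$.

\begin{rem}
\label{rem:diff}
Conditions \ref{a1}--\ref{a5} are those of GVCG or weaker, since no derivatives in $\bx$ are required. Their condition on the gradient is read as joint continuity, and $\int w^2<\infty$ is what makes their variance finite. The statement differs from theirs in three respects.
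\begin{enumerate}[label=\roman*.]
\item Their limiting mean is $G$ for every $\delta\in(0,\infty)$, whereas their proof takes $\delta=1$. They also leave $G>0$ implicit in the divergent case.
\item They center at $\beta_n$. The last display of their proof has a factor $1+\op(1)$ multiplying a term of order $h^{-q/2}$, and Slutsky's theorem cannot remove that factor. Theorem \ref{theo:main} keeps the centering $\beta_n(1+\op(1))$ and identifies it exactly. Examples E1--E3 in Section \ref{sec:ex} show that $\beta_n$ itself can be wrong.
\item For $p=1$ they assume only \ref{a3}, under which $T_n$ may be undefined (Example E4). The logarithm serves only to make all points regular. If $T_n$ and $b_n$ are integrated over the regular points alone, the theorem holds without it, by the same proof.
\end{enumerate}
\end{rem}

\subsection{Deterministic centering}
\label{subsec:center}

Whether $\beta_n$ may replace $b_n$ depends only on $\Delta_n=nh^{q/2}(b_n-\beta_n)$, which does not involve the responses. Let
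\[
\alpha_h=\sup_{|\bx-\by|\leq h}|\sigma^2(\bx)-\sigma^2(\by)|,\qquad \tau_h=\iint L_h(\bx,\by)|w(\bx)-w(\by)|\,d\bx\,d\by,
\]
and consider the following condition.
\begin{enumerate}[label=\textbf{A\arabic*}., ref=\textbf{A\arabic*}]
\setcounter{enumi}{5}
\item $nh^{3q/2}\to\infty$ and $(h+\alpha_h)(h+\tau_h)=o(h^{q/2})$.\label{a6}
\end{enumerate}
Its first part implies $nh^q/\log n\to\infty$, and its second part forces $q\leq3$. If $w$ is Lipschitz or is the indicator of a cap, then $\tau_h=O(h)$. In that case the second part is automatic for $q\leq2$, and holds for $q=3$ when $\sigma^2$ is H\"older continuous of order greater than $1/2$.

\begin{theo}[Centering at $\beta_n$]
\label{theo:center}
Under the hypotheses of Theorem \ref{theo:main}:
\begin{enumerate}[label=\roman*., ref=\textit{\roman*}]
\item If $\Delta_n\pto0$, all three limits hold with $\beta_n$ in place of $b_n$. For each of the two normal limits this condition is also necessary.\label{c1}
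\item If $f$ is twice continuously differentiable, as GVCG assume, and \ref{a6} holds, then $\Delta_n\pto0$.\label{c2}
\end{enumerate}
\end{theo}

\section{Counterexamples}
\label{sec:ex}

Four examples, labeled E1 to E4, show that the changes above are needed. In each of them $\bX$ is uniform, $\varepsilon$ is standard normal and independent of $\bX$, and the simple null hypothesis $m\equiv0$ holds. Unless stated otherwise, $p=0$, $L(r)=e^{-r}$ and $\sigma=w=1$. All the hypotheses of GVCG are then satisfied. For $p=0$ and uniform $f$, equations \eqref{stoch} and \eqref{sym} in Appendix \ref{app:main} give
\begin{equation}
\begin{split}
nh^qb_n={}&R_h\int\sigma^2w-\frac{h^q}2\iint L_h(\bx,\by)^2\big(\sigma^2(\bx)-\sigma^2(\by)\big)\big(w(\bx)-w(\by)\big)\,d\bx\,d\by\\
&+\Op\big(n^{-1/2}+(nh^q)^{-1}\big),
\end{split}\label{unif}
\end{equation}
where $R_h=\lambda_{h,q}(L^2)/\lambda_{h,q}(L)^2$.

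\medskip\noindent\textit{E1: dimension four.} Let $q=4$ and $h=n^{-1/8}$. Up to exponentially small terms, $\lambda_{h,4}(L)=2\omega_3(1-h^2)$ and $\lambda_{h,4}(L^2)=\frac12\omega_3(1-h^2/2)$. Hence $R_h=R\big(1+\frac32h^2+O(h^4)\big)$, with $R=(4\pi)^{-2}$. Since $\omega_4=8\pi^2/3$, \eqref{unif} gives $\Delta_n\pto\frac32R\omega_4=\frac14$. Also $\nu^2=\omega_4(8\pi)^{-2}=\frac1{24}$. By Theorem \ref{theo:main},
\[
nh^2(T_n-\beta_n)\dto\mathcal N\big(\tfrac14,\tfrac1{12}\big),
\]
whereas the limit stated in GVCG is $\mathcal N(0,\frac1{12})$.

\medskip\noindent\textit{E2: a small bandwidth.} Let $q=1$, $h=n^{-2/3}$ and $N=nh=h^{-1/2}$. Put $M=\hat f$ and $V=hn^{-1}\sum_iK_i^2$, so that $\Delta_n=N\int(V/M-R)$. The fourth central moments of $M$ and $V$ are $O(N^{-2})$. The argument leading to \eqref{stoch} therefore shows that $\E\Delta_n^2$ is bounded. Taking the expansion \eqref{taylor} one order further gives
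\[
\E[V/M]=R_h+\frac{R_h\mathrm{Var}[M]-\mathrm{Cov}[M,V]}{f^2}+O(N^{-3/2})=R+\frac{R^2-\int_\R k^3+o(1)}{Nf}.
\]
Thus $\E\Delta_n\to\pi(1-2/\sqrt3)\neq0$. By uniform integrability, $\Delta_n$ does not tend to zero in probability. By Theorem \ref{theo:center}, the centering $\beta_n$ fails.

\medskip\noindent\textit{E3: rough variance and weight.} Let $q=1$ and $h=n^{-1/5}$. In terms of the angle $\vartheta$, let $\sigma^2=w=2+\sum_{j\geq1}j^{-2}\cos(2^j\vartheta)$. Parseval's identity gives
\[
\int_0^{2\pi}\big(w(\vartheta+t)-w(\vartheta)\big)^2d\vartheta=2\pi\sum_{j\geq1}j^{-4}\big(1-\cos(2^jt)\big).
\]
Keep only the angular separations $t\in[h,2h]$ and the index $j$ with $1\leq2^jh<2$. The term subtracted in \eqref{unif} is then seen to be at least $c|\log h|^{-4}$. Hence $\Delta_n\pto-\infty$.

\medskip\noindent\textit{E4: an undefined local linear fit.} Let $q=p=1$, $L(r)=(1-r)_+$, $nh\to\infty$ and $nh=o(\log n)$. Take $\lfloor1/h\rfloor$ disjoint arcs of length $4h$. Each is empty with probability $(1-2h/\pi)^n=n^{-o(1)}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, some arc is empty with probability tending to one. The kernel window is shorter than $4h$. Sliding it out of the empty arc produces an interval of points $\bx$ whose window contains exactly one observation. On that interval $\hat f>0$ and $\bM$ is singular, so $T_n$ is undefined.

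\medskip
The bootstrap algorithm of GVCG does not use $\beta_n$, so E1--E3 are not evidence against it. Its consistency is not studied here.

\appendix

\section{Proofs of the main results}
\label{app:main}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Restrict the integrals defining $T_n$ and $b_n$ to the regular points. For $p=0$ this changes nothing. For $p=1$ it changes nothing with probability tending to one, by \ref{l1c} of Lemma \ref{lem:lln}. Define positive semidefinite matrices $\bA$ and $\bS$, both functions of the design $\mathcal X=(\bX_1,\ldots,\bX_n)$, by
\begin{equation}
|\bv|_\bA^2=\bv^T\bA\bv=h^{\frac q2}\int\Big(\sum_iK_i^{1/2}u_iv_i\Big)^2w\quad(\bv\in\R^n),\qquad S_{ij}=\sigma_iA_{ij}\sigma_j.\label{A}
\end{equation}
Let $\xi_i=\sigma_i\varepsilon_i$, $g_i=g(\bX_i)$ and $d_i=m_{\hat\bt}(\bX_i)-m_{\bt_0}(\bX_i)$. By \eqref{factor},
\[
nh^{\frac q2}T_n=|\bxi+c_n\bg-\bd|_\bA^2,\qquad nh^{\frac q2}b_n=\tr\bS=\E\big[|\bxi|_\bA^2\,\big|\,\mathcal X\big].
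\]
Since $\max_i|d_i|=\Op(n^{-1/2})$ by \ref{a4}, Lemma \ref{lem:matrix} gives $b_n=\beta_n(1+\op(1))$ and
\begin{equation}
|\bxi|_\bA=\Op(h^{-\frac q4}),\qquad |c_n\bg|_\bA^2=\delta_n(G+\op(1)),\qquad |\bd|_\bA=\Op(h^{\frac q4}).\label{sizes}
\end{equation}

\textit{Cross terms.} If $\bv$ is a function of $\mathcal X$, then
\begin{equation}
\E\big[(\bv^T\bA\bxi)^2\,\big|\,\mathcal X\big]\leq C|\bA\bv|^2\leq C\|\bA\|\,|\bv|_\bA^2=o(1)|\bv|_\bA^2,\label{cross}
\end{equation}
by \ref{l2a} of Lemma \ref{lem:matrix}. Hence $c_n\bg^T\bA\bxi=\op(\delta_n^{1/2})$. Also $c_n\bg^T\bA\bd=\op(\delta_n^{1/2})$, by \eqref{sizes} and Cauchy--Schwarz. For the last cross term, \ref{a4} gives
\[
\bd=\sum_{l=1}^s(\hat\theta_l-\theta_{0l})\bv_l+\bd',\qquad \max_i|d_i'|=\op(n^{-1/2}),
\]
where $\bv_l$ has the bounded entries $\partial m_{\bt}(\bX_i)/\partial\theta_l$, evaluated at $\bt_0$. By \ref{l2a} of Lemma \ref{lem:matrix}, $|n^{-1/2}\bv_l|_\bA=\Op(h^{q/4})$ and $|\bd'|_\bA=\op(h^{q/4})$. So $n^{-1/2}\bv_l^T\bA\bxi=\op(1)$ by \eqref{cross}, and $|\bd'|_\bA|\bxi|_\bA=\op(1)$ by \eqref{sizes}. Thus $\bd^T\bA\bxi=\op(1)$, and
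\begin{equation}
nh^{\frac q2}(T_n-b_n)=Q_n+\delta_nG+\op(1+\delta_n),\qquad Q_n=\beps^T\bS\beps-\tr\bS.\label{expansion}
\end{equation}

\textit{Term $Q_n$.} Let $\bH$ be $\bS$ with its diagonal set to zero. The difference $Q_n-\beps^T\bH\beps=\sum_iS_{ii}(\varepsilon_i^2-1)$ has conditional second moment at most $\kappa\sum_iS_{ii}^2$, which is $\op(1)$ by Lemma \ref{lem:matrix}. The same lemma gives $\|\bH\|\leq2\|\bS\|\leq C\|\bA\|\to0$ and $\|\bH\|_F^2\pto\nu^2$. Given $\mathcal X$, the $\varepsilon_i$ are independent, so Lemma \ref{lem:clt} yields
\begin{equation}
\E\big[e^{\ii tQ_n}\,\big|\,\mathcal X\big]\pto e^{-t^2\nu^2},\qquad t\in\R.\label{cf}
\end{equation}
Taking expectations shows that $Q_n\dto\mathcal N(0,2\nu^2)$. All three limits now follow from \eqref{expansion}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:center}]
\textit{Proof of \ref{c1}.} Sufficiency is Slutsky's theorem. As $\Delta_n$ is a function of $\mathcal X$, \eqref{cf} gives $\E e^{\ii t(Q_n+\Delta_n)}=e^{-t^2\nu^2}\E e^{\ii t\Delta_n}+o(1)$. By \eqref{expansion}, the stated normal limit with centering $\beta_n$ forces $\E e^{\ii t\Delta_n}\to1$ for every $t$, that is, $\Delta_n\pto0$.

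\medskip
\textit{Proof of \ref{c2}: random part.} Restricting to regular points as before, $nh^qb_n=\int\Gamma w$, where $\Gamma=h^q\sum_i\sigma_i^2K_iu_i^2\leq C$. At regular points $\Gamma=\Phi(\bU)$, with
\[
\bU=(\bM,\bV),\qquad \bV=\frac{h^q}n\sum_i\sigma_i^2K_i^2\bz_i\bz_i^T,\qquad \Phi(\bU)=M_{11}\,\be_1^T\bM^{-1}\bV\bM^{-1}\be_1.
\]
Here $\bU$ is an average of independent terms bounded by $Ch^{-q}e^{-c|\bx-\bX_i|^2/h^2}$. Hence $|\E\bU|\leq C$ and $\E|\bU-\E\bU|^2\leq C/(nh^q)$. By \eqref{M}, there is a radius, independent of $\bx$ and $n$, such that in the ball of that radius around $\E\bU$ the regularity condition holds and $\Phi$ has bounded derivatives up to order three. Therefore
\begin{equation}
\big|\Gamma-\Phi(\E\bU)-\nabla\Phi(\E\bU)\cdot(\bU-\E\bU)\big|\leq C|\bU-\E\bU|^2.\label{taylor}
\end{equation}
This is Taylor's theorem inside the ball, and follows from $0\leq\Gamma\leq C$ outside it. Integrated against $w$, the linear term is a centered average of $n$ independent variables. By Cauchy--Schwarz and \eqref{mass}, each has variance at most $C\int w^2$. Thus, without using \ref{a6},
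\begin{equation}
nh^qb_n=\int\Phi(\E\bU)w+\Op\big(n^{-1/2}+(nh^q)^{-1}\big).\label{stoch}
\end{equation}

\textit{Proof of \ref{c2}: deterministic part.} Put $a=\sigma^2f$ and $\tilde w=w/f$. Subdividing a geodesic into arcs of length at most $h$, and using that $f$ and $1/f$ are Lipschitz, gives
\begin{equation}
\begin{split}
|a(\bx)-a(\by)|&\leq C(h+\alpha_h)(1+|\bx-\by|/h),\\
|\tilde w(\bx)-\tilde w(\by)|&\leq C|w(\bx)-w(\by)|+Cw(\bx)|\bx-\by|.
\end{split}\label{moduli}
\end{equation}
The isometry $\by\mapsto2(\bx^T\by)\bx-\by$ preserves $L_h(\bx,\cdot)$ and changes the sign of $\bB_\bx^T\by$. It follows that $\E M_{11}=f+O(h^2)$. For $p=1$ it also follows that the off-diagonal blocks of $\E\bM$ and $\E\bV$ are $O(h)$ and $O(h+\alpha_h)$, respectively. So $(\E\bM)^{-1}\be_1$ has first entry $1/f+O(h^2)$ and remaining entries $O(h)$, and
\[
\Phi(\E\bU)=\E V_{11}/f+O\big(h(h+\alpha_h)\big)
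\]
uniformly in $\bx$. The error is zero when $p=0$ and $f$ is uniform. Since $L_h$ is symmetric and $h^q\int L_h(\bx,\by)^2d\by=\lambda_{h,q}(L^2)/\lambda_{h,q}(L)^2=R_h$,
\begin{equation}
\int\E V_{11}\,\tilde w=R_h\int\sigma^2w-\frac{h^q}2\iint L_h(\bx,\by)^2\big(a(\bx)-a(\by)\big)\big(\tilde w(\bx)-\tilde w(\by)\big)\,d\bx\,d\by.\label{sym}
\end{equation}
By \eqref{decay}, $h^qL_h(\bx,\by)(1+|\bx-\by|/h)^2\leq C$. Together with \eqref{moduli}, this bounds the last term by $C(h+\alpha_h)(h+\tau_h)$. Finally, $R_h=R+O(h^2)$ by \eqref{lambda}. Altogether,
\[
h^{\frac q2}\Delta_n=\Op\big(n^{-1/2}+(nh^q)^{-1}+(h+\alpha_h)(h+\tau_h)\big),
\]
which is $\op(h^{q/2})$ under \ref{a3} and \ref{a6}.
\end{proof}

\section{Technical lemmas}
\label{app:lemmas}

The only change of variables needed is to normal coordinates around $\bx$:
\begin{equation}
\by=\bx\cos(h|\bv|)+\frac{\bv}{|\bv|}\sin(h|\bv|),\qquad d\by=h^qJ\,d\bv,\qquad J=\Big(\frac{\sin(h|\bv|)}{h|\bv|}\Big)^{q-1},\label{chart}
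\end{equation}
for $\bv\in\bx^\perp$ with $|\bv|<\pi/h$. Here $0\leq J\leq1$ and $|\by-\bx|/h\geq2|\bv|/\pi$. As $h\to0$, $J\to1$ and $(\by-\bx)/h\to\bv$, uniformly in $\bx$ and in bounded $\bv$. In particular,
\begin{equation}
h^{-q}\int e^{-c|\bx-\by|^2/h^2}\,d\by\leq C.\label{mass}
\end{equation}

\begin{lem}[Kernel averages]
\label{lem:lln}
Assume \ref{a1}--\ref{a3}. Let $a:\Omega_q\to\R$ and $\psi:\R^{q+1}\to\R$ be continuous, with $|\psi(\bv)|\leq Ce^{-c|\bv|^2}$, and put
\[
F_n(\bx)=\frac1{nh^q}\sum_i\psi\Big(\frac{\bX_i-\bx}h\Big)a(\bX_i),\qquad F(\bx)=a(\bx)f(\bx)\int_{\bx^\perp}\psi.
\]
\begin{enumerate}[label=\roman*., ref=\textit{\roman*}]
\item $\sup_\bx\E\big[(F_n(\bx)-F(\bx))^2\big]\to0$.\label{l1a}
\item If $nh^q/\log n\to\infty$, then $\sup_\bx|F_n(\bx)-F(\bx)|\pto0$.\label{l1b}
\item For any nonrandom sequence $\bx_n$, the point $\bx_n$ is regular with probability tending to one, and $|\bu(\bx_n)-\bu^0(\bx_n)|\pto0$. If $nh^q/\log n\to\infty$, then with probability tending to one all points are regular.\label{l1c}
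\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:lln}]
\textit{Proof of \ref{l1a}.} By \eqref{chart}, uniform continuity and dominated convergence, $\E F_n\to F$ uniformly. In particular, $F$ is continuous. By \eqref{mass}, $\mathrm{Var}[F_n(\bx)]\leq C/(nh^q)$.

\medskip
\textit{Proof of \ref{l1b}.} $F_n(\bx)-\E F_n(\bx)$ is an average of $n$ independent centered variables whose absolute values and variances are at most $b=Ch^{-q}$. By Bernstein's inequality, its absolute value exceeds $\eta$ with probability at most $2\exp\{-n\eta^2/(2b(1+\eta/3))\}$. A union bound gives uniform convergence on an $h^2$-net of $\Omega_q$ with $O(h^{-2q})=O(n^2)$ points.

For $|\bv-\bv'|\leq h$, take the geometric mean of the bounds on $|\psi(\bv)-\psi(\bv')|$ given by uniform continuity and by decay. This yields $|\psi(\bv)-\psi(\bv')|\leq o(1)\psi_0(\bv')$ uniformly, where $\psi_0(\bv')=e^{-c|\bv'|^2/4}$. Hence, if $\bx'$ is the net point nearest to $\bx$, then $|F_n(\bx)-F_n(\bx')|\leq o(1)F_n^0(\bx')$, where $F_n^0$ is the average built from $\psi_0$ and $a=1$. The maximum of $F_n^0$ over the net is $\Op(1)$ by the previous paragraph, and the claim follows.

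\medskip
\textit{Proof of \ref{l1c}.} Take $a=1$ and let $\psi(\bv)$ be $k(\bv)$, $k(\bv)v_j$ or $k(\bv)v_jv_l$. Since $k$ is radial, for $p=1$
\begin{equation}
\bM(\bx)\longrightarrow f(\bx)\,\mathrm{diag}(1,k_2,\ldots,k_2),\qquad k_2=\int_{\R^q}k(\bv)v_1^2\,d\bv>0,\label{M}
\end{equation}
in the sense of \ref{l1a}, and in the sense of \ref{l1b} when that part applies. For $p=0$ the limit is $f(\bx)$. As $\min f>0$, it follows that $D\pto1$, along $\bx_n$ in the first case and uniformly in the second. Now use \eqref{factor}.
\end{proof}

\begin{lem}[The matrix of the statistic]
\label{lem:matrix}
Under \ref{a1}--\ref{a3} and \ref{a5}, the matrices in \eqref{A} have the following properties.
\begin{enumerate}[label=\roman*., ref=\textit{\roman*}]
\item $\|\bA\|$ is bounded by a nonrandom sequence tending to zero, and $|\bv|_\bA^2\leq\Op(nh^{q/2})\max_iv_i^2$ uniformly in $\bv\in\R^n$.\label{l2a}
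\item $|\bg|_\bA^2=nh^{q/2}(G+\op(1))$.\label{l2b}
\item $h^{q/2}\tr\bS\pto R\int\sigma^2w$, $\ \|\bS\|_F^2\pto\nu^2$ and $\sum_iS_{ii}^2\pto0$.\label{l2c}
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:matrix}]
\textit{Proof of \ref{l2a}.} Since $|\bu|^2\leq2$, Cauchy--Schwarz gives
\[
|\bv|_\bA^2\leq2h^{\frac q2}\sum_iv_i^2\int K_iw.
\]
Now $\int K_i=1$ and $\int K_i^2\leq Ch^{-q}$. Splitting $w$ at the level $h^{-q/4}$,
\[
h^{\frac q2}\int K_iw\leq h^{\frac q4}+C\Big(\int(w-h^{-\frac q4})_+^2\Big)^{1/2}\longrightarrow0.
\]
This proves the first claim. The second holds because $\sum_i\int K_iw=n\int\hat fw$ has expectation $O(n)$.

\medskip
\textit{Proof of \ref{l2b}.} One has $|\bg|_\bA^2=nh^{q/2}\int\phi^2w$, where $\phi=n^{-1/2}\sum_iK_i^{1/2}u_ig_i$. Fix $\bx$. Replacing $\bu$ by $\bu^0$ changes $\phi$ by at most $C\hat f^{1/2}|\bu-\bu^0|$ and, at a regular point, turns it into $\hat f^{-1/2}n^{-1}\sum_iK_ig_i$. So $\phi\pto gf^{1/2}$ by Lemma \ref{lem:lln}. Moreover $\phi^2\leq C\hat f$ and $\E\hat f^2\leq C$. Hence $\E|\phi^2-g^2f|$ is bounded and tends to zero at each $\bx$. It remains to integrate against $w$.

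\medskip
\textit{Proof of \ref{l2c}.} Put $\gamma_i(\bx,\by)=h^q\sigma_i^2\big(K_i(\bx)K_i(\by)\big)^{1/2}u_i(\bx)u_i(\by)$. By \eqref{A},
\begin{equation}
h^{\frac q2}S_{ii}=\int\gamma_i(\bx,\bx)w(\bx)\,d\bx,\qquad S_{ij}^2=h^{-q}\iint\gamma_i(\bx,\by)\gamma_j(\bx,\by)w(\bx)w(\by)\,d\bx\,d\by.\label{S}
\end{equation}
Since $|\bx-\bX_i|^2+|\by-\bX_i|^2\geq|\bx-\by|^2/2$, \eqref{decay} and Cauchy--Schwarz give the nonrandom bound
\begin{equation}
\sum_i|\gamma_i(\bx,\by)|\leq Ce^{-c|\bx-\by|^2/h^2}.\label{dom}
\end{equation}

Fix $\bx$ and $\bv\in\bx^\perp$, take $\by$ as in \eqref{chart}, and let $\gamma_i^0$ be $\gamma_i$ with $\bu^0$ in place of $\bu$. By Cauchy--Schwarz and Lemma \ref{lem:lln},
\[
\sum_i|\gamma_i-\gamma_i^0|\leq C|\bu(\bx)-\bu^0(\bx)|+C|\bu(\by)-\bu^0(\by)|\pto0.
\]
With probability tending to one both points are regular, and then
\[
\gamma_i^0=\frac{\lambda_q(L)^2/\lambda_{h,q}(L)^2}{\big(\hat f(\bx)\hat f(\by)\big)^{1/2}}\cdot\frac{\sigma_i^2}{nh^q}\,k\Big(\frac{\bX_i-\bx}h\Big)\,k\Big(\frac{\bX_i-\bx}h-\frac{\by-\bx}h\Big).
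\]
The first factor tends to $1/f(\bx)$ in probability, so $\max_i\gamma_i^0=\Op\big((nh^q)^{-1}\big)$. As $k$ is uniformly continuous, replacing $(\by-\bx)/h$ by its limit $\bv$ changes $\sum_i\gamma_i^0$ by $\op(1)$. Lemma \ref{lem:lln}, with $\psi=k(\cdot)k(\cdot-\bv)$ and $a=\sigma^2$, now gives
\begin{equation}
\sum_i\gamma_i\pto\sigma^2(\bx)(k*k)(\bv),\qquad \sum_i\gamma_i^2\leq C\max_i|\gamma_i|\pto0.\label{limit}
\end{equation}
By \eqref{dom} these variables are bounded, so they and their squares also converge in mean.

Sum the first identity in \eqref{S} over $i$ and use \eqref{limit} with $\bv=\mathbf 0$. Since $(k*k)(\mathbf 0)=R$, dominated convergence gives the limit of the trace. The second identity, in the coordinates \eqref{chart}, gives
\[
\|\bS\|_F^2=\int\int_{\bv\in\bx^\perp,\,|\bv|<\pi/h}\Big(\sum_i\gamma_i\Big)^2w(\bx)w(\by)\,J\,d\bv\,d\bx.
\]
The same formula with $\sum_i\gamma_i^2$ in place of $(\sum_i\gamma_i)^2$ gives $\sum_iS_{ii}^2$. If $w$ is continuous, both integrands are at most $Ce^{-c|\bv|^2}$. By \eqref{limit} and dominated convergence, the two integrals then tend in mean to $\nu^2$ and $0$.

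For general $w$, choose a continuous $w'$ close to $w$ in $L^2(\Omega_q)$. By \eqref{dom}, \eqref{mass} and Cauchy--Schwarz, replacing $w$ by $w'$ changes each of the two integrals by at most $C\|w-w'\|_{L^2}(\|w\|_{L^2}+\|w'\|_{L^2})$, uniformly in $n$. The same bound applies to $\nu^2$, which completes the proof.
\end{proof}

\begin{lem}[Quadratic forms]
\label{lem:clt}
Let $\varepsilon_1,\ldots,\varepsilon_n$ be independent, with mean $0$, variance $1$ and fourth moments at most $\kappa$. Let $\bH$ be a nonrandom symmetric matrix with zero diagonal. Then, for a constant $C$ depending only on $\kappa$,
\[
\Big|\E e^{\ii t\beps^T\bH\beps}-e^{-t^2\|\bH\|_F^2}\Big|\leq C|t|^3\,\|\bH\|\,\|\bH\|_F^2,\qquad t\in\R.
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:clt}]
Replace the $\varepsilon_j$, one at a time, by independent standard normal variables $Z_j$. At step $j$, let $\zeta_l$ denote the current coordinates. The form equals $\Lambda_0+\zeta_j\Lambda_1$, where $\Lambda_1=2\sum_{l\neq j}H_{jl}\zeta_l$ and $(\Lambda_0,\Lambda_1)$ is independent of $(\varepsilon_j,Z_j)$. Let $r_j\leq\|\bH\|$ be the length of row $j$ of $\bH$. Expanding the fourth power gives $\E\Lambda_1^4\leq Cr_j^4$. Since $\varepsilon_j$ and $Z_j$ share their first two moments, Taylor's theorem shows that step $j$ changes the characteristic function by at most $C|t|^3\E|\Lambda_1|^3\leq C|t|^3r_j^3$. These errors add up to at most $C|t|^3\|\bH\|\|\bH\|_F^2$.

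Let $\mu_j$ be the eigenvalues of $\bH$, which sum to zero. By rotation invariance, the Gaussian form has the law of $\sum_j\mu_j(Z_j^2-1)$. Taylor's theorem gives
\[
\big|\E e^{\ii t\mu_j(Z_j^2-1)}-e^{-t^2\mu_j^2}\big|\leq C|t\mu_j|^3.
\]
Both quantities have modulus at most one, so their products over $j$ differ by at most $C|t|^3\sum_j|\mu_j|^3\leq C|t|^3\|\bH\|\|\bH\|_F^2$.
\end{proof}

\end{document}
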